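# Can Time-Varying Influence Replace Retraining? Sparse Influence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-based influence methods linearize training. When a model memorizes, the resulting error need not shrink with more data, and more computation does not reduce it. We prove that this error can be made arbitrarily small without retraining. Consider the first-order influence of each use of an example on each later use. We show that its large entries form a bounded-degree graph which determines the *nonlinear* effect of every small deletion, in every training window. For accuracy $\varepsilon$, the graph is built with $\tilde O(\varepsilon^{-2})$ sweeps over the run, which is optimal in $\varepsilon$ up to logarithms. Each deletion is then simulated in time independent of the numbers of examples and parameters. Costs are polynomial in the deletion size, the number of activations through which an example enters its loss, and a stability constant of the run. Losses may be non-convex, training need not converge, and the data are arbitrary. The method extends to two-layer networks of any width, and it finds a near-optimal set of any fixed size to prune in near-linear time.

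## 1 Introduction

The influence of a training point is defined by Leave-One-Out (LOO) retraining and estimated by something cheaper. Time-varying Influence Measurement (TIM) (Anonymous) poses this problem for every window of a non-convex SGD run, and answers it by linearizing the run.

TIM's error bound has two sources: a Taylor expansion, and keeping the curvature of the deleted point. Neither is reduced by further computation. Deng et al. (2026) find empirically that linearization is the main error left once the optimizer is modelled correctly. Section 5.1 gives a three-step run on which TIM returns the exact negative of the true influence of every point. We ask whether the result of retraining itself can be obtained at a price close to that of linearization.

There are three obstacles. First, a deletion can act nonlinearly on other examples, and we do not know in advance which ones. Second, it moves all remaining examples slightly, and these small moves can together carry much of the effect. Third, the effects of several deletions need not add.

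We overcome them using the influence of each use of an example on each later use. A stable run responds to a deletion with a change bounded in $\ell^2$. The Taylor remainder is quadratic, so it is bounded in $\ell^1$. An entrywise approximation of the influence matrix therefore predicts the response in $\ell^\infty$. Because the remainder is quadratic, this is enough to recover it in $\ell^2$, and the argument closes. Finally, a matrix of bounded norm has a sparse entrywise approximation.

Our contributions are as follows.

- **Retraining is local.** One sparse graph recovers, to any accuracy, the trajectories of all small deletions simultaneously (Theorem 4.2).
- **Test-loss influence is recovered at its own scale.** The error is an arbitrarily small fraction of a single-example sensitivity, which can be of order $1/N$ for $N$ examples (Theorem 4.3).
- **The dependence of the number of sweeps on accuracy is optimal** up to logarithms (Theorem 4.5).
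- **The method extends** to two-layer networks of any width and to near-optimal pruning (Theorems 5.1 and 5.2).

## 2 Related Works

Approximations to retraining either have a fixed error or allow accuracy to be bought with computation.

The first group includes influence functions (Koh & Liang, 2017) and the unrolled estimators SGD-influence (Hara et al., 2019), DVEmb (Wang et al., 2025), MAGIC (Ilyas & Engstrom, 2025) and TIM. Chen et al. (2026) sketch the first-order influence matrix itself. Newton-type methods (Rad & Maleki, 2020; Luo et al., 2023; Nobel et al., 2024) account for the deleted point's curvature, but still linearize the gradients of all retained points. Patil et al. (2024) give exact LOO formulas for gradient descent on least squares.

The closest work is in the second group. Gunn (2026) predicts deletions to error $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ overhead in both training and inference. His scheme applies to any architecture. It assumes that the Taylor coefficients of the output in the data weights decay exponentially, and its error scales with their Frobenius norms. We restrict the architecture, but need no convergent Taylor series, and we prove our stability condition from smoothness. Our error scales with the largest single sensitivity rather than the $\ell^2$ norm of all of them. Our queries never access the parameters.

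We borrow several tools. Lemma 4.1 is variation of constants. Lemma 4.4 combines CountSketch (Charikar et al., 2002) with bit testing (Cormode & Muthukrishnan, 2005). Interior point methods also use sketches to find the few large coordinates of an $\ell^2$-bounded change (van den Brand et al., 2020). Theorem 4.5 is in the spirit of Amsel et al. (2024). Theorem 5.1 applies a mean-field coupling (Mei et al., 2019) to the response to a deletion. Feldman & Zhang (2020) studied high-influence pairs empirically.

## 3 Preliminaries and Problem Formulation

**Preliminaries.** Example $i\in\{1,\dots,N\}$ has loss $\phi_i(A_i\theta)$, where $\theta\in\mathbb R^p$ and $A_i\in\mathbb R^{m\times p}$. We call $A_i\theta$ its *activations*. This form covers:

- linear, kernel and linearized models, with $m$ the number of outputs;
- embedding models, in which an example touches a few embedding vectors;
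- deep networks on inputs of any dimension, with $m$ the first-layer width plus the number of later weights.

SGD runs for $T$ steps with fixed batches $S_t$ and learning rates $\eta_t$. A *visit* is a pair $e=(t,i)$ with $i\in S_t$. It has time $t(e)=t$, matrix $A_e=A_i$, loss $\phi_e=\phi_i$ and weight $c_e=\eta_t/|S_t|$. Test points, at any times $t\le T$, are included as visits with $\phi_e=0$ and $c_e=0$. We number the visits $1,\dots,n$ in order of time. For $u=(u_e)$ with $u_e\in\mathbb R^m$, let $\|u\|_q$ be the $\ell^q$ norm of $(\|u_e\|)_e$.

For a set $U$ of deleted visits and a *forcing* $\xi=(\xi_e)$, define, from a common initialization,

$$\theta^{[t+1]}_{U,\xi}=\theta^{[t]}_{U,\xi}-\sum_{t(e)=t}c_eA_e^\top\Big(\mathbf 1_{e\notin U}\nabla\phi_e(A_e\theta^{[t]}_{U,\xi})+\xi_e\Big),\qquad x(U,\xi)_e=A_e\theta^{[t(e)]}_{U,\xi}.\tag{1}$$

The original run is $\theta=\theta_{\emptyset,0}$, with activations $x=x(\emptyset,0)$. Put $g_e=\nabla\phi_e(x_e)$ and $D_e=\nabla^2\phi_e(x_e)$. Fix $k\ge1$ and assume:

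**(A1) Smoothness.** Each $\phi_e$ is $C^4$, its derivatives of orders 2, 3 and 4 have operator norm at most 1, and $\|g_e\|\le1$.

**(A2) Stability.** For a known $\Gamma\ge1$, we have $\|x(U,\xi)-x(U,0)\|_2\le\Gamma\|\xi\|_2$ whenever $|U|\le k$ and $\|\xi\|_2\le\sqrt k$.

Other constants in (A1) can be absorbed into the weights $c_e$. Under (A1), some $\Gamma$ always exists.

**Proposition 3.1.** *Assume (A1). Let $c=\max_ec_e$, $L_t=\|\sum_{t(e)=t}A_e^\top A_e\|$ and $\tau=c\sum_tL_t$.*

*(a) For all $U$ and $\xi$, $\|x(U,\xi)-x(U,0)\|_2\le\tau\exp(\tau)\|\xi\|_2$.*

*(b) Suppose the losses are convex, all training visits have weight $c$, and $cL_t\le1$ for all $t$. Then (A2) holds with $\Gamma=10\lambda^2$, where $\lambda=\max\{1,\ c\|\sum_eA_e^\top A_e\|\lceil\log_2(T+1)\rceil\}$.*

These bounds involve second-moment matrices of the data. They allow $c\|A_e\|^2$ to be of order one, so that each example moves its own activations by a constant. Part (b) is polynomial in the training time even for batch size one.

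**Problem Formulation.** We preprocess the original run. Given any $U$ with $|U|\le k$, we want to estimate:

1. the activation change $v=x(U,0)-x$;
2. the window influence $\Delta\theta_U^{[t_1,t_2]}=(\theta^{[t_2]}_{U,0}-\theta^{[t_1]}_{U,0})-(\theta^{[t_2]}-\theta^{[t_1]})$;
3. changes in functional responses such as test loss.

For LOO, $U$ contains all visits of one example and $k$ is the number of epochs. One may also delete several examples, or delete them only inside a window.

We count real arithmetic operations, memory lookups and evaluations of the $m$-variable losses and their derivatives. The notation $\tilde O$ hides powers of $\log(nm/\delta)$, where $\delta$ is the failure probability. We write poly for a polynomial in $k,m,\Gamma,1/\varepsilon$ only.

## 4 Sparse Influence Graph Framework

### 4.1 Parameter Influence Measurement

Let $P_t=I-\sum_{t(e)=t}c_eA_e^\top D_eA_e$ be TIM's propagator. For a *source* $s=(s_e)$, define linear maps by $G_0=0$ and

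$$G_{t+1}s=P_tG_ts-\sum_{t(e)=t}c_eA_e^\top s_e,\qquad (Rs)_e=A_eG_{t(e)}s.\tag{2}$$

The block $R_{ee'}$ is the first-order influence of visit $e'$ on visit $e$. The matrix $R$ is *causal*: $R_{ee'}=0$ unless $t(e')<t(e)$. A *sweep* is one run of (2) or of its transpose. It costs one Hessian–vector product per step, like a TIM computation.

**Exact Recursion.** Define $\sigma(u)=(\sigma_e(u_e))_e$ by

$$r_e(u)=\nabla\phi_e(x_e+u)-g_e-D_eu,\qquad \sigma_e(u)=r_e(u)-\mathbf 1_{e\in U}\nabla\phi_e(x_e+u).\tag{3}$$

**Lemma 4.1.** *For every source $s$ and every $t$, we have $\theta^{[t]}+G_ts=\theta^{[t]}_{U,\xi}$ with $\xi=s-\sigma(Rs)$. In particular,*

$$v=R\,\sigma(v),\qquad \Delta\theta_U^{[t_1,t_2]}=(G_{t_2}-G_{t_1})\,\sigma(v).$$

TIM is the estimator obtained by replacing $\sigma(v)$ with $\sigma(0)$. We instead compute a sparse approximation of $\sigma(v)$. We use a sparse causal approximation $\tilde R$ of $R$, which we call the *influence graph*.

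**Algorithm 1 (Local Retraining).** The input is $U$ and a threshold $\gamma>0$. Start with $y=0$. Process the visits in order, using a priority queue to skip those with $e\notin U$ and $y_e=0$. At visit $e$:

1. Set $\tilde v_e=(1-2\gamma/\|y_e\|)_+\,y_e$, with $\tilde v_e=0$ if $y_e=0$.
2. Set $\tilde s_e=\sigma_e(\tilde v_e)$.
3. If $\tilde s_e\ne0$, add $\tilde R_{e'e}\tilde s_e$ to $y_{e'}$ for each nonzero block $\tilde R_{e'e}$.

Return $\tilde v$ and $\tilde s$, which are zero at skipped visits.

**Theorem 4.2 (Retraining is local).** *Assume (A1) and (A2), and let $\varepsilon,\delta\in(0,1)$. With $\tilde O(m^2k^4\Gamma^{12}\varepsilon^{-2})$ sweeps one can build a graph $\tilde R$ of degree poly such that, with probability at least $1-\delta$, the following holds for all $|U|\le k$ simultaneously. Algorithm 1, with $\gamma=\varepsilon/(36k\Gamma^3)$, runs in time poly and returns*

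$$\|\tilde v-v\|_\infty\le\varepsilon,\qquad\|\tilde s-\sigma(v)\|_2\le\varepsilon.$$

*Consequently, in every window,*

$$\big\|\Delta\theta_U^{[t_1,t_2]}-(G_{t_2}-G_{t_1})\tilde s\big\|\le\varepsilon\,\|G_{t_2}-G_{t_1}\|.$$

Lemma 4.1 is proved in Appendix A and the theorem in Appendix B. Since the guarantee is simultaneous, $U$ may be chosen after seeing the graph. Writing out a parameter vector still takes a sweep. Predictions are read from $\tilde v$, and losses are obtained as follows.

### 4.2 Influence Projection onto Functional Responses

Consider a response

$$\Psi=\sum_t\langle q_t,\theta^{[t]}\rangle+\sum_e\psi_e(x_e),$$

where each $\psi_e$ is $C^3$ with second and third derivatives bounded by $\omega$. Let $\Delta\Psi(U)$ be its change under retraining. The first sum covers TIM's query vectors. The second covers the change of the mean loss on $M$ smooth test points over a window, with $\omega=O(1/M)$.

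One backward sweep gives the sensitivities

$$a=\sum_tG_t^\top q_t+R^\top(\nabla\psi_e(x_e))_e.$$

TIM's estimate is $-\sum_{e\in U}\langle a_e,g_e\rangle$. We measure error on the scale $b=\|a\|_\infty+\omega$. At this scale the many small activation changes can matter, through a quadratic term. Define

$$h_e(u)=\langle a_e,r_e(u)\rangle+\psi_e(x_e+u)-\psi_e(x_e)-\langle\nabla\psi_e(x_e),u\rangle,$$

$$B_e=\nabla^2h_e(0),\qquad\kappa_e(u)=h_e(u)-\tfrac12u^\top B_eu,\qquad Q=R^\top BR,$$

where $B=\operatorname{diag}(B_e)$. With a sparse approximation $\tilde Q$ of $Q$, our estimator is

$$\widetilde{\Delta\Psi}(U)=-\sum_{e\in U}\langle a_e,\nabla\phi_e(x_e+\tilde v_e)\rangle+\sum_e\kappa_e(\tilde v_e)+\tfrac12\tilde s^\top\tilde Q\tilde s.\tag{4}$$

**Theorem 4.3.** *Assume (A1) and (A2), and let $\varepsilon,\delta\in(0,1)$. After $\tilde O(m^2k^5\Gamma^{14}\varepsilon^{-2})$ sweeps, with probability at least $1-\delta$ and for all $|U|\le k$, the estimator (4) is computed in time poly and satisfies*

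$$|\widetilde{\Delta\Psi}(U)-\Delta\Psi(U)|\le\varepsilon b.$$

The proof is in Appendix C. For fixed $k,m,\Gamma,\varepsilon$, all $N$ LOO influences in a window thus cost polylogarithmically many sweeps and near-linear further work. Direct computation takes $N$ training runs.

### 4.3 Implementation

Both sparse matrices come from one procedure. A product with $R$ takes one sweep, and a product with $Q$ takes two.

**Lemma 4.4.** *Let $Z$ consist of $n\times n$ blocks of size $m\times m$, with $\|Z\|\le\mu$, and let $\alpha\in(0,1)$. From $\tilde O(m^2\alpha^{-2})$ products with $Z$ and $\tilde O(nm^3\alpha^{-2})$ further operations, one obtains $\tilde Z$ such that, with probability at least $1-\delta$:*

- *every block of $\tilde Z-Z$ has norm at most $\alpha\mu$;*
- *$\tilde Z$ vanishes wherever $Z$ does;*
- *each block row and block column of $\tilde Z$ has at most $16m^3\alpha^{-2}$ nonzero entries.*

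The factor $\varepsilon^{-2}$ cannot be improved by methods that access the data through sweeps. For $m=1$, let $X$ be the matrix with rows $A_i$. For full-batch training with $T=2$, a sweep or a training run amounts to $O(1)$ products with $X$ and $X^\top$.

**Theorem 4.5.** *Let $m=k=1$ and $T=2$, with full batches and a suitable absolute constant $\Gamma$. Suppose an algorithm accesses $X$ only through adaptive products with $X$ and $X^\top$. Suppose that on every instance satisfying (A1) and (A2), with probability at least $2/3$, it recovers $v$ to $\ell^\infty$ error $\varepsilon$ for all $|U|=1$. For large $N$ and $1/\varepsilon$, it needs $\Omega(\min\{N,\varepsilon^{-2}\})$ products.*

Both results are proved in Appendix D.

## 5 Consequences

### 5.1 Accuracy of Influence Measurement

Take $p=N$, $A_i\theta=\sqrt N\theta_i$ and $\phi_i(u)=\frac12(u-z_i)^2$ with $|z_i|\le1$. Run three full-batch steps from zero with $\eta=1/2$, so that $\tau=3/2$.

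If example $i$ has weight $w$, its prediction at time $t$ is $z_i(1-(1-w/2)^t)$. Deletion changes this by $-z_i(1-2^{-t})$, while linearization at $w=1$ gives $-z_it2^{-t}$.

Let $\Psi$ be the change of the mean prediction over the window $[2,3]$. The true influence of example $i$ is $-z_i/(8N)$, and TIM returns $+z_i/(8N)$. For non-constant labels, TIM's correlation with LOO is therefore $-1$ at every $N$. Here $b=1/(2N)$, so Theorem 4.3 gives error at most $\varepsilon/(2N)$.

### 5.2 Scalability to Wide Networks

Consider a two-layer network $f_e=W^{-1}\sum_{l=1}^W\rho(A_e\theta_l)$ with losses $\ell_e(f_e)$. It is trained from any initialization in the feature-learning scaling

$$\theta_l^{[t+1]}=\theta_l^{[t]}-\sum_{t(e)=t}c_e\,\ell_e'(f_e)\,A_e^\top\nabla\rho(A_e\theta_l^{[t]}).$$

Assume that $\rho:\mathbb R^m\to\mathbb R$ and the $\ell_e$ are $C^4$, with derivatives of orders 1 to 4 bounded by 1. Let $\tau$ be as in Proposition 3.1.

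**Theorem 5.1.** *One can build a data structure that, with probability at least $1-\delta$ and for all $|U|\le k$, gives every prediction $f_e$ of the retrained network to error $\varepsilon$. The number of sweeps and the time per deletion set are polynomial in $k,m,\exp(\tau),1/\varepsilon$ and $\log(n/\delta)$. They do not depend on $W$ or $p$.*

### 5.3 Data Pruning

Ranking examples by individual influence can miss the most influential set (Hu et al., 2024). Exhaustive search over sets of size $K$ takes $\binom NK$ retrainings. Locality removes $K$ from the exponent of $N$.

Let $U_1,\dots,U_N$ be disjoint nonempty sets of at most $k/K$ visits each, such as the visits of each example in a window. Write $U_J=\bigcup_{j\in J}U_j$.

**Theorem 5.2.** *On the event of Theorem 4.3, in time $N\exp(\mathrm{poly})$ one can find $J$ with $|J|\le K$ and*

$$\Delta\Psi(U_J)\le\min_{|J'|\le K}\Delta\Psi(U_{J'})+2\varepsilon b.$$

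Theorems 5.1 and 5.2 are proved in Appendix F.

## 6 Conclusion

First-order influence can be a poor estimate of retraining. Once it is resolved in time, however, its large entries and the individual losses determine the effect of every small deletion.

The result has limits. The polynomial exponents are large and have not been optimized, and we report no experiments. For non-convex losses, $\Gamma$ may be exponential in the training time. Smoothness excludes ReLU. For networks with several wide trainable layers, $m$ is comparable to $p$, and the bounds then give no saving.

## References

N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. Preprint, 2024.

Anonymous. How data influence changes in training? Time-varying influence measurement. Manuscript under review.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

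Y. Chen, H. Golubovic, H. Tong, A. Maleki, and A. Ilyas. Data attribution via sketched metadifferentiation. arXiv:2609.15044, 2026.

G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM TODS*, 2005.

J. Deng, P. Hu, S. Jin, H. Lu, J. T. Wang, S. Zhang, and J. W. Ma. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814, 2026.

V. Feldman and C. Zhang. What neural networks memorize and why: Discovering the long tail via influence estimation. *NeurIPS*, 2020.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

Y. Hu, P. Hu, H. Zhao, and J. W. Ma. Most influential subset selection: Challenges, promises, and beyond. *NeurIPS*, 2024.

A. Ilyas and L. Engstrom. MAGIC: Near-optimal data attribution for deep learning. arXiv:2504.16430, 2025.

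P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

Y. Luo, Z. Ren, and R. F. Barber. Iterative approximate cross-validation. *ICML*, 2023.

S. Mei, T. Misiakiewicz, and A. Montanari. Mean-field theory of two-layers neural networks: Dimension-free bounds and kernel limit. *COLT*, 2019.

P. Nobel, D. LeJeune, and E. J. Candès. RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781, 2024.

P. Patil, Y. Wu, and R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*, 2024.

K. R. Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B*, 2020.

J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

J. T. Wang, D. Song, J. Zou, P. Mittal, and R. Jia. Capturing the temporal dependence of training data influence. *ICLR*, 2025.

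## A Derivation of the Exact Recursion (Lemma 4.1)

Let $u=Rs$ and $\hat\theta^{[t]}=\theta^{[t]}+G_ts$, so that $A_e\hat\theta^{[t(e)]}=x_e+u_e$. Adding (2) to the original update gives

$$\hat\theta^{[t+1]}=\hat\theta^{[t]}-\sum_{t(e)=t}c_eA_e^\top(g_e+D_eu_e+s_e).$$

By (3), $g_e+D_eu_e+\sigma_e(u_e)=\mathbf 1_{e\notin U}\nabla\phi_e(x_e+u_e)$. Hence $\hat\theta$ satisfies (1) with $\xi=s-\sigma(u)$.

By causality, $s=\sigma(Rs)$ can be solved one visit at a time. For this $s$ the forcing vanishes, so $\hat\theta=\theta_{U,0}$ and $Rs=v$. ∎

## B Estimation Error Analysis (Theorem 4.2)

Put $\Lambda=\Gamma\sqrt k\ge1$. For $\zeta\in(0,1]$, to be chosen later, set

$$\gamma=\frac{\zeta}{12\Gamma\Lambda},\qquad\alpha=\frac{\zeta}{48\Gamma^2\Lambda^3}.$$

**Step 1: Consequences of stability.** The matrix $R$ is the derivative of $\xi\mapsto x(\emptyset,\xi)$ at zero. The original run equals the run with deletion set $U$ and forcing $(\mathbf 1_{e\in U}g_e)_e$, whose norm is at most $\sqrt k$. So (A2) gives

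$$\|R\|\le\Gamma,\qquad\|v\|_2\le\Lambda.$$

Apply Lemma 4.4 to $R$ with $\mu=\Gamma$. With probability at least $1-\delta$, $\tilde R$ is causal and sparse, and every block of $\tilde R-R$ has norm at most $\alpha\Gamma=\gamma/(4\Lambda^2)$. This event does not depend on $U$, and the rest of the proof is deterministic.

**Step 2: Two bounds on the source.** For $e\notin U$ we have $\sigma_e=r_e$, and the Jacobian of $r_e$ at $u$ has norm at most $\|u\|$. Hence

$$\|\sigma_e(u)\|\le\tfrac12\|u\|^2,\qquad\|\sigma_e(u)-\sigma_e(u')\|\le\tfrac12(\|u\|+\|u'\|)\|u-u'\|.$$

For $e\in U$, the map $\sigma_e(u)=-g_e-D_eu$ is 1-Lipschitz, and $\|\sigma_e(u)\|\le1+\|u\|\le\frac32+\frac12\|u\|^2$.

Now let $u,u'$ be block vectors with $\|u\|_2,\|u'\|_2\le2\Lambda$. Summing over visits and using $k\le\Lambda^2$ gives

$$\|\sigma(u)\|_1\le\tfrac32k+2\Lambda^2\le4\Lambda^2,\tag{5}$$

$$\|\sigma(u)-\sigma(u')\|_2\le(\sqrt k+2\Lambda)\|u-u'\|_\infty\le3\Lambda\|u-u'\|_\infty.\tag{6}$$

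The same bounds hold when all vectors are restricted to the first $j$ visits, which we denote by a subscript $\le j$.

**Step 3: Induction over visits.** Skipping a visit does not change the output, because $\sigma_e(0)=0$ for $e\notin U$. By causality, $y_e$ has its final value when $e$ is processed. Thus $y=\tilde R\tilde s$ and $\tilde s=\sigma(\tilde v)$.

Let $\hat v=R\tilde s$. By Lemma 4.1,

$$x+\hat v=x(U,\xi),\qquad\xi=\sigma(\tilde v)-\sigma(\hat v).$$

We claim that for $j=0,\dots,n$,

$$\|(y-\hat v)_{\le j}\|_\infty\le\gamma,\qquad\|(\hat v-v)_{\le j}\|_2\le\tfrac34\zeta.\tag{7}$$

The case $j=0$ is empty. Assume (7) for $j$. Then $\|\hat v_{\le j}\|_2\le2\Lambda$. For $e\le j$, the shrinkage rule gives

$$\|\tilde v_e\|\le(\|\hat v_e\|-\gamma)_+,\qquad\|\tilde v_e-\hat v_e\|\le3\gamma.\tag{8}$$

In particular $\|\tilde v_{\le j}\|_2\le2\Lambda$. So (5) and (6) give

$$\|\tilde s_{\le j}\|_1\le4\Lambda^2,\qquad\|\xi_{\le j}\|_2\le9\Lambda\gamma=\frac{3\zeta}{4\Gamma}\le\sqrt k.\tag{9}$$

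Let $j<n$. Since $R$ and $\tilde R$ are causal,

$$\|y_{j+1}-\hat v_{j+1}\|\le\frac{\gamma}{4\Lambda^2}\|\tilde s_{\le j}\|_1\le\gamma.$$

The first $j+1$ activations in (1) depend on $\xi$ only through $\xi_{\le j}$. Applying (A2) to $\xi_{\le j}$, extended by zero, gives $\|(\hat v-v)_{\le j+1}\|_2\le\frac34\zeta$. This proves (7).

**Step 4: Final bound.** Equations (7)–(9) at $j=n$, together with $3\gamma\le\zeta/4$, give

$$\|\hat v-v\|_2\le\zeta,\quad\|\tilde v-v\|_\infty\le\zeta,\quad\|\tilde v\|_2\le\|\hat v\|_2\le2\Lambda,\quad\|\tilde s\|_1\le4\Lambda^2.\tag{10}$$

By (6), $\|\tilde s-\sigma(v)\|_2\le3\Lambda\zeta$. Choose $\zeta=\varepsilon/(3\Lambda)$. This gives the stated threshold and both error bounds, with $\alpha^{-2}=O(k^4\Gamma^{12}\varepsilon^{-2})$. The window bound follows from Lemma 4.1.

Call a visit *active* if $e\in U$ or $\tilde v_e\ne0$. By (8), $\tilde v_e\ne0$ implies $\|\hat v_e\|>\gamma$, so at most $k+4\Lambda^2/\gamma^2$ visits are active. Only active visits update $y$, each through at most $16m^3\alpha^{-2}$ entries. The running time is therefore poly. ∎

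## C Error Analysis for Functional Responses (Theorem 4.3)

Use Appendix B with $\zeta=\varepsilon/(6\Lambda^2)$, so that $\alpha^{-2}=O(k^5\Gamma^{14}\varepsilon^{-2})$. By (A1), the second and third derivatives of $h_e$ are bounded by $b$. Also $h_e(0)=0$ and $\nabla h_e(0)=0$. Hence

$$\|B\|\le b,\qquad\|Q\|\le b\Gamma^2,\qquad\|\nabla\kappa_e(u)\|\le\tfrac b2\|u\|^2.$$

Build $\tilde Q$ by Lemma 4.4 with the same $\alpha$. Allow failure probability $\delta/2$ for each of $\tilde R$ and $\tilde Q$.

**Step 1: An exact formula.** Lemma 4.1 and the definition of $a$ give

$$\Delta\Psi(U)=\langle a,\sigma(v)\rangle+\sum_e\big[\psi_e(x_e+v_e)-\psi_e(x_e)-\langle\nabla\psi_e(x_e),v_e\rangle\big].$$

Substituting (3),

$$\Delta\Psi(U)=-\sum_{e\in U}\langle a_e,\nabla\phi_e(x_e+v_e)\rangle+\sum_e\kappa_e(v_e)+\tfrac12v^\top Bv.$$

**Step 2: Comparison with (4).** We use (10) for each term.

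- The first sums differ by at most $kb\zeta\le\Lambda^2b\zeta$.
- The second sums differ by at most $\frac b2(\|v\|_2^2+\|\tilde v\|_2^2)\zeta\le\frac52\Lambda^2b\zeta$.
- We have $\tilde s^\top Q\tilde s=\hat v^\top B\hat v$, and $\frac12|\hat v^\top B\hat v-v^\top Bv|\le\frac32\Lambda b\zeta$.
- Finally, $\frac12|\tilde s^\top(\tilde Q-Q)\tilde s|\le\frac12\alpha b\Gamma^2\|\tilde s\|_1^2\le\frac16\Lambda b\zeta$.

The total is at most $6\Lambda^2b\zeta=\varepsilon b$. Only active visits contribute to (4), so it is evaluated in time poly. ∎

## D Building the Graph

### D.1 Proof of Lemma 4.4

Scale so that $\mu=1$, and regard $Z$ as a scalar matrix of order $nm$. Its rows and columns have norm at most 1. Put $\beta=\alpha/m$, and label the columns with $L=\lceil\log_2(nm)\rceil$ bits.

**Step 1: One trial.** Give each column an independent random sign and an independent uniform bucket among $\lceil128(L+1)/\beta^2\rceil$ buckets. For each bucket, apply $Z$ to its signed indicator vector. For each of the $L$ bits, also apply $Z$ to the restriction of that vector to the columns with that bit equal to 1.

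Fix an entry $Z_{ij}$, and consider the $L+1$ measurements in row $i$ for the bucket of $j$. In each, the other columns contribute a term of mean zero and variance at most $\beta^2/(128(L+1))$. By Chebyshev's inequality, with probability at least $7/8$ all these terms are smaller than $\beta/4$ in absolute value.

In that case the unrestricted measurement, multiplied by the sign of column $j$, is within $\beta/4$ of $Z_{ij}$. If also $|Z_{ij}|\ge3\beta/4$, comparing the absolute values of the other measurements with $\beta/2$ reveals the bits of $j$.

**Step 2: Repetition.** Run $O(\log(nm/\delta))$ trials. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the event of Step 1 holds in a majority of trials for every entry.

In each row, decode one candidate column from every bucket of every trial. Estimate its entry by the median over trials. Keep the estimate if its absolute value is at least $\beta/2$, and set all other entries to zero.

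Kept entries have error below $\beta/4$ and true magnitude above $\beta/4$. So each scalar row and column has at most $16/\beta^2$ of them. All other entries have true magnitude below $3\beta/4$. Each block error is therefore at most $m\beta=\alpha$. ∎

### D.2 Proof of Theorem 4.5

Let $\nu=\min\{N,\lfloor c_0\varepsilon^{-2}\rfloor\}$ for a small absolute constant $c_0$. Take $X\in\mathbb R^{\nu\times\nu}$ with independent $\mathcal N(0,1/\nu)$ entries, and give any remaining examples zero features. Let $\phi_e(u)=-u$ and $c_e=1$.

With probability at least $1-\exp(-\nu/2)$ we have $\|X\|\le3$. Then $\tau\le18$, and Proposition 3.1 gives (A2). Deleting visit $(0,j)$ changes the activation of visit $(1,j)$ by $-\|X_j\|^2$. So the algorithm must estimate every $\|X_j\|^2$ to within $\varepsilon$.

Fix its random seed, and suppose it uses at most $\nu/2$ products. Let $\Pi$ and $\Pi'$ project orthogonally to its left and right query vectors. By Gaussian conditioning, one query at a time, the law of $X$ given the answers is that of $X^0+\Pi X'\Pi'$. Here $X^0$ is known and $X'$ is a fresh copy of $X$.

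Both projections have rank at least $\nu/2$, so some $j$ has $\Pi_{jj}\ge1/2$. Conditionally, $X_j$ is Gaussian with covariance $(\Pi_{jj}/\nu)\Pi'$. The range of $\Pi'$ contains a subspace of dimension $d\ge\nu/2-1$ orthogonal to the mean of $X_j$. Hence $\|X_j\|^2$ is $(\Pi_{jj}/\nu)\chi^2_d$ plus an independent variable, and its density is $O(\sqrt\nu)$.

The success probability is therefore $O(\varepsilon\sqrt\nu)$, which is at most $1/2$ for small $c_0$. This contradicts the required $\frac23(1-\exp(-\nu/2))$ for large $\nu$. ∎

## E Stability Bounds (Proposition 3.1)

Write $\Delta_t=\theta^{[t]}_{U,\xi}-\theta^{[t]}_{U,0}$ and $u=x(U,\xi)-x(U,0)$. Let $d_e$ be the difference of $\mathbf 1_{e\notin U}\nabla\phi_e$ between the two runs. Then

$$\Delta_{t+1}=\Delta_t-\sum_{t(e)=t}c_eA_e^\top(d_e+\xi_e).$$

**(a)** Let $\xi^{[t]}$ be the forcing at time $t$. Since $\|d_e\|\le\|u_e\|$,

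$$\|\Delta_{t+1}\|\le(1+cL_t)\|\Delta_t\|+c\sqrt{L_t}\,\|\xi^{[t]}\|_2.$$

By Cauchy–Schwarz, $\|\Delta_t\|\le c\exp(\tau)(\sum_{t'}L_{t'})^{1/2}\|\xi\|_2$. The claim follows from $\|u\|_2^2\le\sum_tL_t\|\Delta_t\|^2$. This part uses only the bound on second derivatives.

**(b)** At test visits we may set $\xi_e=0$ and $c_e=c$, which changes neither run. Then $u=-\mathcal T(d+\xi)$, where $\mathcal T$ is the causal part of the Gram matrix $(cA_eA_{e'}^\top)$.

Group the blocks of $\mathcal T$ by the highest binary digit in which $t(e)$ and $t(e')$ differ. Each group consists of submatrices of the Gram matrix with disjoint rows and disjoint columns. So each group has norm at most $c\|\sum_eA_e^\top A_e\|$, and $\|\mathcal T\|\le\lambda$.

Expand $\|\Delta_{t+1}\|^2$, use $cL_t\le1$, and sum over $t$. Since $\Delta_0=0$, this gives

$$2\langle u,d+\xi\rangle\le\|d+\xi\|_2^2\le\tfrac32\|d\|_2^2+3\|\xi\|_2^2.$$

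Convexity and (A1) give $\langle u,d\rangle\ge\|d\|_2^2$. Hence $\|d\|_2^2\le4\|u\|_2\|\xi\|_2+6\|\xi\|_2^2$, and

$$\|u\|_2^2\le2\lambda^2(\|d\|_2^2+\|\xi\|_2^2)\le\lambda^2\big(8\|u\|_2\|\xi\|_2+14\|\xi\|_2^2\big).$$

As $\lambda\ge1$, this implies $\|u\|_2\le10\lambda^2\|\xi\|_2$. ∎

## F Proofs for Section 5

### F.1 Proof of Theorem 5.1

**Step 1: Stability at every width.** Consider a network with $w$ neurons and fixed output offsets $o_e$. In the parameters $(\theta_l/\sqrt w)_l$, it has the form (1) with activations $u=(A_e\theta_l/\sqrt w)_l$, the same $\tau$, and loss $\phi_e=\ell_e\circ F_e$, where

$$F_e(u)=o_e+\frac1w\sum_{l=1}^w\rho(\sqrt w\,u_l).$$

The first two derivatives of $F_e$ are bounded by 1. So $\phi_e$ has gradient at most 1, Hessian at most 2, and third and fourth derivatives $O(w)$.

The proof of Proposition 3.1(a), with Hessian bound 2, gives the stability constant $\Gamma_0=1+\tau\exp(2\tau)$ for all $w,U,\xi$. Dividing the losses by $O(w)$ and multiplying the weights by the same factor gives (A1), and (A2) with $\Gamma=O(w\Gamma_0)$. We use this rescaling only at the end of the proof.

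**Step 2: Each neuron has a bounded response.** A superscript $U$ denotes the retrained wide network. Step 1 with $w=W$, applied as in Step 1 of Appendix B, gives $\|f^U-f\|_2\le\Gamma_0\sqrt k$.

Consider the one-neuron system with losses $\ell'_e(f_e)\rho(\cdot)$, where $f_e$ is frozen at its original value. Its unforced run is $\theta_l$. The trajectory $\theta_l^U$ is its run with forcing

$$\big(\mathbf 1_{e\notin U}\ell'_e(f_e^U)-\ell'_e(f_e)\big)\nabla\rho(A_e\theta_l^U),$$

whose norm is at most $2\Gamma_0\sqrt k$. Here and below, parameters are evaluated at time $t(e)$. By Proposition 3.1(a), the vector $d_l=(\rho(A_e\theta_l^U)-\rho(A_e\theta_l))_e$ satisfies

$$\|d_l\|_2\le\Lambda_0:=2\Gamma_0^2\sqrt k.$$

**Step 3: Sampling neurons.** Draw $w$ neurons independently and uniformly. Let $\chi$ be the sample mean of the $d_l$ minus their true mean $f^U-f$. Then $\mathbb E\|\chi\|_2\le\Lambda_0/\sqrt w$, and the bounded differences inequality gives

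$$\Pr\big(\|\chi\|_2>\Lambda_0(1+z)/\sqrt w\big)\le\exp(-z^2/2).$$

There are at most $(n+1)^k$ deletion sets. So some $w=O(k^2\Gamma_0^6\varepsilon^{-2}\log(2n/\delta))$ ensures $\|\chi\|_2\le\varepsilon/(4\Gamma_0)$ for all of them, with probability at least $1-\delta/2$.

**Step 4: Coupling.** Form a narrow network from the sampled neurons. Choose its offsets so that, along their original trajectories, its outputs equal $f_e$. Those trajectories are then its own training run.

Along the trajectories $\theta_l^U$, its outputs are $f_e^U+\chi_e$. These trajectories therefore form its run with deletion set $U$ and forcing

$$\mathbf 1_{e\notin U}\big(\ell_e'(f_e^U)-\ell_e'(f_e^U+\chi_e)\big)\nabla F_e,$$

whose norm is at most $\|\chi\|_2$. By Step 1, the outputs of the retrained narrow network are within $(1+\Gamma_0)\|\chi\|_2\le\varepsilon/2$ of $f^U$.

Apply Theorem 4.2 to the rescaled narrow network, with accuracy $\varepsilon/2$ and failure probability $\delta/2$. Return $F_e(x_e+\tilde v_e)$. This equals $f_e$ outside the support of $\tilde v$, so only the entries on that support need to be listed. ∎

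### F.2 Proof of Theorem 5.2

By Theorem 4.3, it suffices to minimize $\widetilde{\Delta\Psi}(U_J)$ exactly.

**Step 1: Distant deletions add.** Join two visits if $\tilde R$ or $\tilde Q$ has a nonzero block between them, in either order. This graph has degree poly. Let $\nu=\mathrm{poly}$ be the bound on the number of active visits from Appendix B.

Every active visit outside $U$ has an earlier active neighbor. Hence all active visits lie within distance $\nu$ of $U$.

Suppose $|U\cup U'|\le k$ and $\operatorname{dist}(U,U')>2\nu+2$. Then no visit is within distance one of both active sets. By induction over visits, the output of Algorithm 1 on $U\cup U'$ is the sum of its outputs on $U$ and on $U'$. The supports are disjoint and $\tilde Q$ has no block between them, so (4) gives

$$\widetilde{\Delta\Psi}(U\cup U')=\widetilde{\Delta\Psi}(U)+\widetilde{\Delta\Psi}(U').$$

**Step 2: Few candidates are needed.** Call examples $i,j$ *close* if $\operatorname{dist}(U_i,U_j)\le2\nu+2$. Each example is close to at most $C=\exp(\mathrm{poly})$ examples, itself included. A *cluster* is a set of at most $K$ examples that is connected under closeness. By Step 1, the value of $J$ is the sum of the values of its connected components.

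Each example lies in at most $(KC)^K$ clusters, so all clusters can be evaluated in time $N\exp(\mathrm{poly})$. For each size, keep the best $(KC)^{K+1}+1$ clusters, or all of them if there are fewer.

Suppose an optimal $J$ has a component that was not kept. At most $(KC)^{K+1}$ clusters contain an example close to the rest of $J$. So some kept cluster of the same size contains no such example, and substituting it does not increase the value. Repeating this, we obtain an optimal set that is a union of at most $K$ kept clusters. Searching these unions takes time $\exp(\mathrm{poly})$. ∎
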